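\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\mesh}{mesh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Smallest gaps of random Appell polynomials]{Smallest gaps of random Appell polynomials and free infinite divisibility}
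\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arizmendi, Campbell and Fujie attached to each infinitely divisible law a sequence of random Appell polynomials $f(\dd/\dd x)x^\ell$, which arise as limits of high derivatives of polynomials with independent real roots. We ask how close two roots of such a limit can be. (1) For every Laguerre--P\'olya function $f$ with $f(0)=1$ and every degree $\ell\geq2$, we prove that all gaps are at least $1/((\ell+1)\|\rho\|_\infty)$, where $\|\rho\|_\infty$ is the supremum of the density of an explicit freely infinitely divisible law. The constant $1$ is optimal. (2) In the $\alpha$-stable case, $0<\alpha<2$, we obtain a strong law, a central limit theorem and the exact lower large deviation rate for the smallest gap as $\ell\to\infty$. In the same case with $\ell$ fixed, a gap below $\eps$ has probability $\exp(-(C+o(1))\eps^{-2\alpha/(2-\alpha)})$ as $\eps\to0$, with $C$ explicit. Conditionally on this event, all $\ell$ roots collapse into a Hermite configuration.
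\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the repulsion between the roots that remain when a random polynomial
\[
q_N(x)=\prod_{j=1}^N(x-X_{j,N})
\]
with iid real roots is differentiated $N-\ell$ times. For a fixed root distribution with all moments, Hoskins and Steinerberger \cite{HS} showed that these $\ell$ roots, centered and rescaled, converge as $N\to\infty$ to those of the Hermite polynomial $\He_\ell=e^{-D^2/2}x^\ell$, where $D=\dd/\dd x$. Their gaps are then deterministic. Outside the Gaussian domain the gaps stay random.

\begin{proposition}[Arizmendi, Campbell and Fujie {\cite[Theorem 2.6]{ACF}}]\label{prop:ACF}
Suppose that $\sum_jX_{j,N}$ converges in distribution to the law with L\'evy triple $(c,\sigma^2,\nu)$, and fix $\ell$. The monic polynomial whose roots are $N$ times those of $q_N^{(N-\ell)}$ converges in distribution to $A_\ell=f(D)x^\ell$, where
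\begin{equation}\label{eq:f}
f(z)=e^{-Yz-\sigma^2z^2/2}\prod_j(1-a_jz)e^{a_jz}.
\end{equation}
Here $\{a_j\}$ is a Poisson process of intensity $\nu$, and $Y$ is a real random variable, coupled with this process, having the limiting law.
\end{proposition}

How close can two roots of $A_\ell$ be? Earlier work describes the roots collectively. Campbell \cite{Campbell} related Appell polynomials to free infinite divisibility. Campbell and Jalowy \cite{CJ} obtained freely infinitely divisible limits for their empirical root measures, and discussed the scale on which the roots approach even spacing. Local convergence to even spacing under differentiation of entire functions is studied in \cite{FR,PS}. Such statements do not control the smallest of all the gaps. For an $\ell\times\ell$ GUE matrix, for instance, the smallest bulk gap is of order $\ell^{-1/3}$ times the typical one \cite{BB}. The classical tool for the smallest gap is a theorem of M.~Riesz, by which $f(D)$ cannot decrease it; see \cite{Stoyanoff,Fisk,BKS}. It bounds the gaps of $A_\ell$ below by $\sigma$ times the smallest gap of $\He_\ell$, which gives nothing when $\sigma=0$.

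We answer the question in two steps.
\begin{enumerate}
\item We prove a deterministic inequality, valid in every degree and for every function of the form \eqref{eq:f}. No gap of $A_\ell$ is smaller than the spacing of $\ell+1$ points at the maximal density of an associated freely infinitely divisible law. We also prove an approximate converse. See Theorem \ref{thm:gap} and Proposition \ref{prop:converse}.
\item We deduce a level repulsion bound for every L\'evy triple (Corollary \ref{cor:levy}). For stable triples we find the size, the fluctuations and the lower large deviations of the smallest gap as $\ell\to\infty$ (Theorem \ref{thm:large}). We also find the probability and the shape of a near collision for fixed $\ell$ (Theorem \ref{thm:fixed}).
\end{enumerate}
The main new ingredient is that the operators $(e^{D}+t)^{-s}$, for $s,t>0$, preserve the class of polynomials with real roots at least $1$ apart. All of our results concern the limit $A_\ell$; we do not let $\ell$ grow with $N$.

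\subsection{Notation and background on root separation}

We write $\Hp$ for the open upper half-plane and $\Rightarrow$ for convergence in distribution. For a polynomial $p$ with real roots $\lambda_1\geq\dots\geq\lambda_\ell$, put
\[
\mathbf z(p)=(\lambda_1,\dots,\lambda_\ell),\qquad \mesh(p)=\min_k(\lambda_k-\lambda_{k+1}),
\]
with $\mesh(p)=\infty$ if $p$ is linear. Throughout, $\ell\geq2$ and $n=\ell+1$.

Let $\LP$ be the set of functions \eqref{eq:f} with $Y\in\R$, $\sigma\geq0$, $a_j\in\R\setminus\{0\}$ and $\sum a_j^2<\infty$. By the Laguerre--P\'olya theorem, these are the locally uniform limits of real-rooted polynomials with constant term $1$. We write $b_j=1/a_j$ for the zeros of $f$. The parameter $Y$ only translates the roots of $A_\ell$, and replacing $f(z)$ by $f(rz)$ multiplies them by $r$.

If $p$ is real-rooted and $b\in\R$, then the roots of $(b-D)p$ are real and interlace those of $p$. We include the short proof of the strict form of Riesz's theorem.

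\begin{lemma}[M.~Riesz; see \cite{Stoyanoff,BKS}]\label{lem:Riesz}
If $p$ has degree $\ell\geq2$ and simple real roots, and $b\in\R$, then $\mesh((b-D)p)>\mesh(p)$. Consequently $\mesh(f(D)p)\geq\mesh(p)$ for all real-rooted $p$ and all $f\in\LP$.
\end{lemma}

\begin{proof}
Let $x<x'$ be consecutive solutions of $p'/p=b$. Exactly one root of $p$ lies between them, so $x'-\lambda_k$ and $x-\lambda_{k+1}$ have the same sign for each $k$. We have
\[
0=\frac1{x'-\lambda_\ell}+\frac1{\lambda_1-x}+\sum_{k=1}^{\ell-1}\left(\frac1{x'-\lambda_k}-\frac1{x-\lambda_{k+1}}\right).
\]
The first two terms are positive. If $x'-x\leq\mesh(p)$, the others are nonnegative, a contradiction. The last claim follows by iteration and a limit.
\end{proof}

For $f\in\LP$ and $w\in\Hp$ define
\begin{equation}\label{eq:V}
v_w(a)=\frac{a^2|w|^2}{|1-aw|^2},\qquad V(w)=\sigma^2|w|^2+\sum_jv_w(a_j),\qquad K(w)=\frac nw-\frac{f'(w)}{f(w)}.
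\end{equation}
Note that $v_w(a_j)=|w|^2/|w-b_j|^2$ and that
\begin{equation}\label{eq:vbounds}
\tfrac14\mathbf 1_{\{|aw|\geq1\}}\leq v_w(a)\leq\frac{|w|^2}{(\im w)^2}\min(1,a^2|w|^2).
\end{equation}
A direct computation gives
\begin{equation}\label{eq:imK}
\im K(w)=-\frac{\im w}{|w|^2}\,\bigl(n-V(w)\bigr).
\end{equation}
Put $\Omega=\{w\in\Hp:V(w)<n\}$ and $H_\ell(f)=\sup_{w\in\Omega}\im w\in(0,\infty]$.

By the free L\'evy--Khintchine formula \cite{BV}, the function
\[
R(s)=-\frac{f'(ns)}{f(ns)}=Y+n\sigma^2s+\sum_j\frac{na_j^2s}{1-na_js}
\]
is the $R$-transform of a compactly supported freely infinitely divisible law $\rho_\ell$. Its first $\ell+1$ free cumulants are the finite free cumulants of $A_{\ell+1}$, as computed in \cite[Section 4]{ACF}. Let $\|\rho_\ell\|_\infty$ be the essential supremum of its density, or $\infty$ if there is no density. The following standard argument goes back to Biane \cite{Biane}.

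\begin{lemma}\label{lem:density}
We have $H_\ell(f)=\pi(\ell+1)\|\rho_\ell\|_\infty$.
\end{lemma}

\begin{proof}
Let $G$ be the Cauchy transform of $\rho_\ell$. The identity $K(nG(x))=x$ holds near infinity, and hence on the whole lower half-plane. By \eqref{eq:imK}, $nG$ maps this half-plane into $\Omega$, and $K$ maps $\Omega$ back into it. If $K(w)=K(w')$ with $w\neq w'$, then
\[
\frac n{ww'}=\sigma^2+\sum_j\frac{1}{(w-b_j)(w'-b_j)},
\]
so $n^2\leq V(w)V(w')$ by Cauchy--Schwarz. Thus $K$ is injective on $\Omega$, and $\Omega$ is the range of $nG$. Finally, $\sup\im G=\pi\|\rho_\ell\|_\infty$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A sharp bound for the gaps of Appell polynomials}

\begin{theorem}\label{thm:gap}
Let $f\in\LP$, $\ell\geq2$ and $A_\ell=f(D)x^\ell$. If $H>0$ and $V(u+iH)\geq\ell+1$ for all $u\in\R$, then $\mesh(A_\ell)\geq\pi/H$. In particular,
\begin{equation}\label{eq:main}
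\mesh(A_\ell)\geq\frac{\pi}{H_\ell(f)}=\frac1{(\ell+1)\|\rho_\ell\|_\infty}.
\end{equation}
\end{theorem}

In the other direction, a point well inside $\Omega$ produces a small gap.

\begin{proposition}\label{prop:converse}
There is an absolute constant $C$ such that, for all $f\in\LP$, $\ell\geq2$ and $w\in\Omega$,
\[
\frac{\pi}{\mesh(A_\ell)}\geq(1-CE)\im w,\qquad\text{where}\quad E=\frac{|w|^2}{n\eta^2(\im w)^2},\quad\eta=1-\frac{V(w)}n.
\]
\end{proposition}

\begin{remark}
For $f(z)=e^{-z^2/2}$ we have $V(w)=|w|^2$. Theorem \ref{thm:gap} gives $\mesh(\He_\ell)\geq\pi/\sqrt{\ell+1}$, and Proposition \ref{prop:converse} shows that the ratio of the two sides tends to $1$. So the constant in \eqref{eq:main} is optimal. For Hermite and Laguerre polynomials such bounds follow classically from Sturm's comparison theorem \cite[Chapter VI]{Szego}. Theorem \ref{thm:gap} needs no differential equation.
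\end{remark}

Now let $f$ be random, as in Proposition \ref{prop:ACF}. For $t\geq0$ we have $\E e^{-tV(w)}=e^{-\Lambda_w(t)}$, where
\[
\Lambda_w(t)=t\sigma^2|w|^2+\int_\R\bigl(1-e^{-tv_w(a)}\bigr)\,\dd\nu(a).
\]

\begin{corollary}\label{cor:levy}
For every L\'evy triple, every $\ell\geq2$ and every $H>0$,
\[
\P\Bigl(\mesh(A_\ell)<\frac\pi H\Bigr)\leq\frac{\ell+2}H\int_\R\exp\Bigl(-\sup_{t\geq0}\bigl[\Lambda_{u+iH}(t)-(\ell+2)t\bigr]\Bigr)\dd u.
\]
\end{corollary}

\subsection{Level repulsion for stable roots}

Let $0<\alpha<2$ and $0\leq\theta\leq1$, and suppose that
\begin{equation}\label{eq:stable}
\sigma=0,\qquad\nu((t,\infty))=\theta t^{-\alpha},\qquad\nu((-\infty,-t))=(1-\theta)t^{-\alpha}\qquad(t>0).
\end{equation}
These triples arise from roots with power law tails \cite[Example 2.7]{ACF}. A standard integral gives
\begin{gather*}
M(re^{i\phi}):=\E V(re^{i\phi})=\frac{r^\alpha g(\phi)}{\sin\phi},\\
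g(\phi)=\alpha\pi\,\frac{\theta\sin((1-\alpha)(\pi-\phi))+(1-\theta)\sin((1-\alpha)\phi)}{\sin((1-\alpha)\pi)},
\end{gather*}
with $g(\phi)=\theta(\pi-\phi)+(1-\theta)\phi$ when $\alpha=1$. By Lemma \ref{lem:top} below, the curve $\{M=1\}$ has a unique highest point $w_*$. Define
\[
\delta_*=\frac\pi{\im w_*}=\pi\min_{0<\phi<\pi}\left(\frac{g(\phi)}{\sin^{1+\alpha}\phi}\right)^{1/\alpha},\qquad
\mathcal I(\delta)=\min_{\im w=\pi/\delta}\ \sup_{t\geq0}\,[\Lambda_w(t)-t].
\]

\begin{theorem}\label{thm:large}
Assume \eqref{eq:stable}, and put $\Delta_\ell=\ell^{1/\alpha}\mesh(A_\ell)$. The following hold as $\ell\to\infty$.
\begin{enumerate}
\item Almost surely, $\Delta_\ell\to\delta_*$.
\item We have $\sqrt\ell\,(\Delta_\ell/\delta_*-1)\Rightarrow\mathcal N\bigl(0,\alpha^{-2}\int v_{w_*}^2\,\dd\nu\bigr)$.
\item For every $\delta>0$, we have $\ell^{-1}\log\P(\Delta_\ell\leq\delta)\to-\mathcal I(\delta)$. The rate $\mathcal I(\delta)$ is finite, and it is positive exactly when $\delta<\delta_*$.
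\end{enumerate}
\end{theorem}

So, unlike for GUE, there are no anomalously small gaps, and the minimum has Gaussian fluctuations. In fixed degree the repulsion is stronger than any power.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:stable}, fix $\ell\geq2$, and put
\[
h=\mesh(\He_\ell),\qquad\gamma=\frac{2\alpha}{2-\alpha},\qquad c_\alpha=\frac{2-\alpha}\alpha\Bigl(\frac\alpha2\,\Gamma\bigl(1-\tfrac\alpha2\bigr)\Bigr)^{2/(2-\alpha)}.
\]
Then
\begin{equation}\label{eq:fixed}
\lim_{\eps\downarrow0}\eps^\gamma\log\P(\mesh(A_\ell)\leq\eps)=-c_\alpha h^\gamma.
\end{equation}
Moreover, conditionally on $\mesh(A_\ell)\leq\eps$,
\[
\frac h\eps\bigl(\mathbf z(A_\ell)-(Y,\dots,Y)\bigr)\longrightarrow\mathbf z(\He_\ell)
\]
in probability as $\eps\downarrow0$.
\end{theorem}

In words, the most likely way for two roots to come close is for all the roots to come close. When they do, the Hermite polynomial of \cite{HS} reappears.

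\begin{example}\label{ex}
The constants simplify in the following cases.
\begin{enumerate}
\item If $\theta=\frac12$, then $w_*$ is purely imaginary by uniqueness. Hence
\[
\delta_*=\pi\left(\frac{\pi\alpha/2}{\sin(\pi\alpha/2)}\right)^{1/\alpha}.
\]
A beta integral shows that the variance in Theorem \ref{thm:large} is $(2-\alpha)/(2\alpha^2)$.
\item If also $\alpha=1$, the zeros of $f$ form a homogeneous Poisson process, as in \cite{PS}, and $\delta_*=\pi^2/2$. Here
\[
\Lambda_{u+iH}(t)=\frac12\int_\R\Bigl(1-e^{-t(u^2+H^2)/(b^2+H^2)}\Bigr)\dd b
\]
is smallest at $u=0$. In terms of modified Bessel functions,
\[
\Lambda_{iH}'(2s)=\tfrac{\pi H}2e^{-s}I_0(s),\qquad\Lambda_{iH}(2s)=\pi Hse^{-s}\bigl(I_0(s)+I_1(s)\bigr).
\]
For $\delta<\delta_*$ this gives
\[
\mathcal I(\delta)=\frac{2sI_1(s)}{I_0(s)},\qquad\text{where $s>0$ solves}\quad e^{-s}I_0(s)=\frac{\delta}{\delta_*}.
\]
\end{enumerate}
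\end{example}

\section{Proofs of the gap bounds}\label{sec:gap}

Let $\mathcal M$ be the set of monic real-rooted polynomials of degree $\ell$ with mesh at least $1$. It is the closure of the set of those with mesh greater than $1$. We will obtain $A_\ell$ from a polynomial with equally spaced roots by applying operators that preserve $\mathcal M$. Two families of operators are needed. The first is known; see \cite{Fisk,BKS}.

\begin{lemma}\label{lem:difference}
Let $p\in\mathcal M$ have roots $\lambda_1>\dots>\lambda_\ell$, let $\zeta\in\R\setminus\{0,1\}$, and put $q(x)=(p(x+1)-\zeta p(x))/(1-\zeta)$. If $\zeta>0$, then $q\in\mathcal M$. If $\zeta<0$, then the roots of $q$ are real, and its $k$-th largest root lies in $[\lambda_k-1,\lambda_k]$.
\end{lemma}

\begin{proof}
By continuity we may assume $\mesh(p)>1$. The ratio $p(x+1)/p(x)$ takes every negative value on each of the $\ell$ disjoint intervals $(\lambda_k-1,\lambda_k)$. It takes every positive value on each of the $\ell-1$ intervals between them, and every positive value other than $1$ on one of the two unbounded intervals. This locates all $\ell$ roots of $q$. When $\zeta>0$, any two of them are separated by an interval $(\lambda_k-1,\lambda_k)$.
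\end{proof}

The second family is governed by the logistic density
\[
\varphi(w)=\frac1{4\cosh^2(w/2)},\qquad\int_\R e^{-i\xi w}\varphi(w)\,\dd w=\frac{\pi\xi}{\sinh\pi\xi}=\prod_{j\geq1}\frac1{(1-i\xi/j)(1+i\xi/j)}.
\]

\begin{lemma}\label{lem:flow}
Let $u\in\R$ and $L(w)=\log\frac{e^w+e^u}{1+e^u}$. Then $e^{-sL(D)}\mathcal M\subset\mathcal M$ for all $s\geq0$.
\end{lemma}

\begin{proof}
It suffices to show that if $p_0\in\mathcal M$ has mesh greater than $1$, then $p_s=e^{-sL(D)}p_0$ stays real-rooted with mesh greater than $1$. Suppose not, and let $p$ be the polynomial at the first time this fails. Then $p\in\mathcal M$, one of its gaps equals $1$, and the time derivative of that gap is at most $0$. After a translation the gap lies between $\lambda_r=1$ and $\lambda_{r+1}=0$.

A simple root $\lambda$ moves with velocity $(L(D)p)(\lambda)/p'(\lambda)$. The derivative of the gap is therefore $(L(D)P)(0)$, where
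\[
P(x)=\frac{p(x+1)}{p'(1)}-\frac{p(x)}{p'(0)}.
\]
We show that this number is positive.

Apply Lemma \ref{lem:difference} with $\zeta=p'(1)/p'(0)<0$. It gives
\[
P(x)=\frac{1-\zeta}{p'(1)}\prod_{k=1}^\ell(x-\beta_k),\qquad\beta_k\in[\lambda_k-1,\lambda_k].
\]
Since $p\in\mathcal M$,
\begin{equation}\label{eq:beta}
\beta_{r-j}\geq j\quad\text{and}\quad\beta_{r+1+j}\leq-j
\end{equation}
for all $j\geq1$ for which these roots exist. Also $P(0)=P'(0)=0$, so $\beta_r=\beta_{r+1}=0$. As $p'(1)$ has sign $(-1)^{r-1}$, we conclude that
\[
P(x)=c\,x^2Q(x),\qquad c>0,\qquad Q(x)=\prod_{k\neq r,r+1}\Bigl(1-\frac x{\beta_k}\Bigr).
\]
For every polynomial $P$ we have $(L(D)P)(0)=(P(D)L)(0)$, as one checks on monomials. Since $L''(w)=\varphi(w-u)$, the derivative of the gap equals $c\,(Q(D)\varphi)(-u)$.

The Fourier transform of $Q(D)\varphi$ is $Q(i\xi)\,\pi\xi/\sinh\pi\xi$. By \eqref{eq:beta}, we can assign distinct nonzero integers $j$ to the roots $\beta$ of $Q$ so that $0<j/\beta\leq1$ and $|j|\leq\ell-2$. Each quotient
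\[
\frac{1-i\xi/\beta}{1-i\xi/j}=\frac j\beta+\Bigl(1-\frac j\beta\Bigr)\frac1{1-i\xi/j}
\]
is the Fourier transform of a probability measure, and so are the unassigned factors of the product. The factor $(1+\xi^2/\ell^2)^{-1}$ is unassigned. Hence $Q(D)\varphi$ is the convolution of a probability measure with $\frac\ell2e^{-\ell|w|}$, and it is positive everywhere. This is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By scaling we may take $H=\pi$, and we must show that $A_\ell\in\mathcal M$. The substitution $z=e^w-1$ gives the classical identity
\begin{align*}
\Bigl(\frac{D/2}{\sinh(D/2)}\Bigr)^{n}x^\ell&=\ell!\Res_{w=0}\frac{e^{xw}}{(2\sinh(w/2))^{n}}\\
&=\ell!\Res_{z=0}\frac{(1+z)^{x+n/2-1}}{z^{n}}=\prod_{k=1}^\ell\Bigl(x+\frac n2-k\Bigr).
\end{align*}
The last polynomial lies in $\mathcal M$. It is therefore enough to prove that $F(D)$ preserves $\mathcal M$, where
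\[
F(w)=f(w)\Bigl(\frac{\sinh(w/2)}{w/2}\Bigr)^{n}.
\]
(This step subtracts the $R$-transform of a uniform law, as in the quantized free convolution of Bufetov and Gorin \cite{BG}.)

Let $\mathcal C$ be the set of functions $-(\log\Phi)''$, where $\Phi$ is real analytic near $0$, $\Phi(0)=1$ and $\Phi(D)\mathcal M\subset\mathcal M$. Such a function determines $\Phi(D)$ up to a translation. The set $\mathcal C$ is closed under sums. Since $\mathcal M$ is closed, $\mathcal C$ is also closed under uniform limits on a disc around $0$. Lemma \ref{lem:difference} with $\zeta=e^b$, and Lemma \ref{lem:flow}, show that $\mathcal C$ contains
\begin{equation}\label{eq:generators}
\frac1{4\sinh^2((w-b)/2)}\quad(b\in\R\setminus\{0\}),\qquad s\,\varphi(w-u)\quad(s\geq0,\ u\in\R).
\end{equation}

The function $\psi(w)=\frac12\coth\frac w2-\frac1w$ is analytic and bounded on the strip $|\im w|\leq\pi$, and $\psi(u+i\pi)-\psi(u-i\pi)=2\pi i/(u^2+\pi^2)$. Integrating $\psi(z)/(4\sinh^2((z-w)/2))$ around the strip gives
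\begin{equation}\label{eq:strip}
\psi'(w)=\frac1{w^2}-\frac1{4\sinh^2(w/2)}=\int_\R\frac{\varphi(w-u)}{u^2+\pi^2}\,\dd u,\qquad|\im w|<\pi.
\end{equation}
Now
\[
-(\log F)''(w)=\sigma^2+\sum_j\frac1{(w-b_j)^2}-n\psi'(w).
\]
Apply \eqref{eq:strip} at $w$ and at each $w-b_j$, and use $\int\varphi(w-u)\,\dd u=1$. We obtain
\begin{equation}\label{eq:decomposition}
-(\log F)''(w)=\sum_j\frac1{4\sinh^2((w-b_j)/2)}+\int_\R\varphi(w-u)\,\frac{V(u+i\pi)-n}{u^2+\pi^2}\,\dd u.
\end{equation}
The weight in the integral is nonnegative by hypothesis. By \eqref{eq:vbounds} it is continuous and grows at most quadratically. On a small disc around $0$, the right-hand side of \eqref{eq:decomposition} is thus a uniform limit of finite sums of functions \eqref{eq:generators}. It belongs to $\mathcal C$, which proves the first claim.

If $H_\ell(f)<\infty$, the open set $\Omega$ does not meet the line at that height. So \eqref{eq:main} follows from the first claim and Lemma \ref{lem:density}.
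\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:levy}]
If $\mesh(A_\ell)<\pi/H$, then $V(u_0+iH)<\ell+1$ for some $u_0$. The logarithm of each nonzero term of $V(u+iH)$ is $2/H$-Lipschitz in $u$. Hence $V(u+iH)<\ell+2$ on an interval of length $H\log\frac{\ell+2}{\ell+1}\geq H/(\ell+2)$. By Markov's inequality and Fubini's theorem, the probability in question is at most
\[
\frac{\ell+2}H\int_\R\P\bigl(V(u+iH)<\ell+2\bigr)\,\dd u.
\]
Chernoff's bound finishes the proof.
\end{proof}

For the converse we adapt the self-consistent equation method of Marchenko and Pastur \cite{MP}.

\begin{lemma}\label{lem:local}
There are absolute constants $c_0,C_0>0$, with $c_0C_0\leq\frac14$, such that the following holds. In the notation of Proposition \ref{prop:converse}, suppose that $E<c_0$, and let $m=(A_\ell'/A_\ell)(K(w))$. Then
\[
|m-w|\leq C_0E\im w,\qquad|K(m)-K(w)|\leq\frac{8\pi}{\eta\im w}.
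\]
\end{lemma}

\begin{proof}
By scaling and approximation, assume that $\im w=1$ and $f(z)=\prod_{j=1}^r(1-z/b_j)$. Fix $\eta$ and put $y=n\eta/|w|^2$, so that $E=1/(\eta y)$ and $1/y<c_0$. We argue by induction on $r$, under the weaker hypothesis $V(w)\leq(1-\eta)n$. By \eqref{eq:imK}, the point
\begin{equation}\label{eq:x}
x=K(w)=\frac nw+\sum_{j=1}^r\frac1{b_j-w}
\end{equation}
has $\im x\leq-y$. If $r=0$, then $m=\ell w/n$, so $|m-w|\leq E$ and $|K(m)-x|\leq2$.

Let $r\geq1$. Put $B_0=A_{\ell+1}$, and for $j\geq1$ let $B_j$ be the degree $\ell$ Appell polynomial of $f(z)/(1-z/b_j)$. Set $m_j=(B_j'/B_j)(x)$. We have
\[
B_0'=nA_\ell,\qquad A_\ell=B_j-B_j'/b_j\quad(j\geq1),\qquad B_0=xA_\ell+f'(D)x^\ell=xA_\ell-\sum_{j=1}^r\frac{B_j}{b_j}.
\]
Dividing the last identity by $A_\ell$ gives
\begin{equation}\label{eq:selfconsistent}
x=\frac n{m_0}+\sum_{j=1}^r\frac1{b_j-m_j}.
\end{equation}
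By interlacing, the root counting functions of $A_\ell$ and $B_j$ differ by at most $1$. Integration by parts then gives $|m_j-m|\leq\pi/y$ for all $j\geq0$.

By induction, $B_r'/B_r$ is within $\frac14$ of $w$ at the point $x-1/(b_r-w)$, which is at distance at most $1$ from $x$. In the lower half-plane, $|(B_r'/B_r)'(z)|\leq\im(B_r'/B_r)(z)/|\im z|$. So $|m_r-w|\leq\frac14+O(1/y)$. If $c_0$ is small, then $m$ and all the $m_j$ lie within $\frac12$ of $w$.

Subtracting \eqref{eq:x} from \eqref{eq:selfconsistent}, we find
\[
\frac{n(m_0-w)}{m_0w}=\sum_{j=1}^r\frac{m_j-w}{(b_j-m_j)(b_j-w)}.
\]
By hypothesis $\sum|b_j-w|^{-2}\leq(1-\eta)n/|w|^2$. The imaginary part of \eqref{eq:selfconsistent} gives $\sum|b_j-m_j|^{-2}\leq(1+O(1/y))\,n/|m_0|^2$. By Cauchy--Schwarz,
\[
|m_0-w|\leq\sqrt{1-\eta}\,|m_0-w|+O(1/y).
\]
Thus $|m-w|=O(E)$, with an absolute constant that does not depend on $r$, $c_0$ or $C_0$. Take $C_0\geq1$ to be at least this constant, and then take $c_0$ small. This closes the induction for the first bound.

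Finally, $|b-m|$ and $|b-m_j|$ are at least $|b-w|/2$ for all real $b$. Comparing $K(m)$ with \eqref{eq:selfconsistent} term by term gives
\[
|K(m)-x|\leq\frac{4\pi}y\cdot\frac{n+V(w)}{|w|^2}\leq\frac{8\pi}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $k\geq0$ be a continuous unimodal function on $\R$. Its integral between consecutive roots of $A_\ell$ is at least $\mesh(A_\ell)$ times the smaller of its two endpoint values. Hence
\begin{equation}\label{eq:kernel}
\sum_{i=1}^\ell k(\lambda_i)\leq\max k+\frac1{\mesh(A_\ell)}\int_\R k.
\end{equation}
We may assume that $\im w=1$ and, taking $C\geq1/c_0$, that $E<c_0$. Apply \eqref{eq:kernel} to $k(t)=\im(K(w)-t)^{-1}$, which has integral $\pi$ and maximum $\eta E\leq E$. Lemma \ref{lem:local} gives $1-C_0E\leq\im m\leq E+\pi/\mesh(A_\ell)$.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{sec:large}

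\begin{lemma}\label{lem:top}
The function $g(\phi)/\sin^{1+\alpha}\phi$ has a unique minimizer in $(0,\pi)$. Consequently $w_*$ is well defined, and $M(w)\geq(\im w/\im w_*)^\alpha$, with equality only on the ray through $w_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:vbounds} we have $M(w)\geq|w|^\alpha/4$, so the function tends to infinity at both ends. Its derivative has the sign of $W=g'\sin\phi-(1+\alpha)g\cos\phi$. It suffices to show that $W'(\phi_0)>0$ whenever $W(\phi_0)=0$ and $0<\phi_0<\pi$. Exchanging $\theta$ and $1-\theta$ if necessary, assume $\phi_0\leq\pi/2$. Then $g'(\phi_0)\geq0$. Since $g''=-(1-\alpha)^2g\leq0$, we have $g'\geq0$ on $(0,\phi_0)$. On that interval
\[
W''=\alpha\bigl[(4-\alpha)g'\sin\phi+(3-\alpha+(1-\alpha)^2)g\cos\phi\bigr]>0.
\]
As $W(0)\leq0=W(\phi_0)$, strict convexity gives $W'(\phi_0)>0$.
\end{proof}

In this section we replace $f(z)$ by $f(\ell^{1/\alpha}z)$. The Poisson process then has intensity $\ell\nu$, and the degree $\ell$ Appell polynomial has mesh $\Delta_\ell$. We denote the corresponding objects by $A_\ell$, $V_\ell$, $K_\ell$, $\Omega_\ell$ and $H_\ell$.

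\begin{lemma}\label{lem:sharp}
Almost surely, for large $\ell$ the closure of $\Omega_\ell$ has a highest point $\hat w_\ell$. Moreover, almost surely,
\[
\hat w_\ell\to w_*,\qquad H_\ell-O(\ell^{-2/3})\leq\frac\pi{\Delta_\ell}\leq H_\ell.
\]
\end{lemma}

\begin{proof}
The original function $f$ almost surely has $(\theta+o(1))t^\alpha$ zeros in $[0,t]$ and $(1-\theta+o(1))t^\alpha$ zeros in $[-t,0]$ as $t\to\infty$. Since $\alpha<2$, integration by parts and dominated convergence give
\[
\frac{V_\ell(w)}\ell\to M(w),\qquad\frac{K_\ell'(w)}\ell\to\chi(w):=-\frac1{w^2}+\int_\R\frac{a^2\,\dd\nu(a)}{(1-aw)^2},
\]
locally uniformly on $\Hp$. By \eqref{eq:vbounds}, $\Omega_\ell$ eventually lies in $\{|w|\leq5^{1/\alpha}\}$. For each $r\in(0,1)$ it eventually contains $rw_*$. So $\hat w_\ell$ exists, and every limit point $w$ satisfies $\im w\geq\im w_*$ and $M(w)\leq1$. Lemma \ref{lem:top} gives $\hat w_\ell\to w_*$. The upper bound on $\pi/\Delta_\ell$ is Theorem \ref{thm:gap}.

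For the lower bound, note that $\chi(w_*)\neq0$, by $M(w_*)=1$ and the strict triangle inequality. Hence there are a disc $U$ around $w_*$ and $c>0$ such that, for large $\ell$,
\begin{equation}\label{eq:stability}
|K_\ell(w)-K_\ell(w')|\geq c\ell|w-w'|,\qquad w,w'\in U.
\end{equation}
Since $V_\ell(\hat w_\ell)=n$, the number $\hat x=K_\ell(\hat w_\ell)$ is real. The inverse of $K_\ell/\ell$ on $U$ is defined on a disc of fixed radius around $\hat x/\ell$, and is bounded there. Put $y=\ell^{2/3}$, and define $w_1,w_2\in U$ by $K_\ell(w_j)=\hat x-ijy$. Taylor's formula gives
\[
w_j\to w_*,\qquad 2w_1-w_2=\hat w_\ell+O(\ell^{-2/3}).
\]
By \eqref{eq:imK}, at both points $\eta$ and $E$ are of order $\ell^{-1/3}$. The first bound of Lemma \ref{lem:local} puts $m_j=(A_\ell'/A_\ell)(\hat x-ijy)$ in $U$. The second bound and \eqref{eq:stability} then give $m_j=w_j+O(\ell^{-2/3})$. Therefore
\[
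H_\ell+O(\ell^{-2/3})=\im(2m_1-m_2)=\sum_{i=1}^\ell\frac{6y^3}{((\lambda_i-\hat x)^2+y^2)((\lambda_i-\hat x)^2+4y^2)}.
\]
This kernel is unimodal, with integral $\pi$ and maximum $3/(2y)$. Now apply \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Part (1) is immediate from Lemma \ref{lem:sharp}.

For part (2), let $Z_\ell(w)=\sqrt\ell\,(V_\ell(w)/\ell-M(w))$. The variable $V_\ell(w)$ is distributed as a sum of $\ell$ independent copies of $V(w)$. So $Z_\ell(w)$ is centered, has variance $\int v_w^2\,\dd\nu$, and is asymptotically Gaussian. By \eqref{eq:imK}, the function $|w|^{-2}(\im w)Z_\ell(w)$ is harmonic. Its second moment is locally bounded, uniformly in $\ell$. Interior estimates for harmonic functions show that the Lipschitz constants of $Z_\ell$ on a small disc around $w_*$ are tight.

Since $V_\ell(\hat w_\ell)=\ell+1$, Lemma \ref{lem:top} gives
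\[
\Bigl(\frac{H_\ell}{\im w_*}\Bigr)^\alpha\leq M(\hat w_\ell)=1-\frac{Z_\ell(w_*)+o_\P(1)}{\sqrt\ell}.
\]
Conversely, fix $\xi>0$ and let $r^\alpha=1-(Z_\ell(w_*)+\xi)/\sqrt\ell$. Then $V_\ell(rw_*)/\ell=1-(\xi+o_\P(1))/\sqrt\ell$, so $H_\ell\geq r\im w_*$ with probability tending to $1$. Together with Lemma \ref{lem:sharp}, these bounds yield
\[
\sqrt\ell\,(\Delta_\ell/\delta_*-1)=\alpha^{-1}Z_\ell(w_*)+o_\P(1),
\]
which proves (2).

For part (3), put $J(w)=\sup_{t\geq0}[\Lambda_w(t)-t]$. By \eqref{eq:vbounds}, $\Lambda_w(t)=O(t^{\alpha/2})$ locally uniformly in $w$, and $J(w)\geq(1-e^{-1/4})|w|^\alpha-1$. Thus $J$ and $\mathcal I$ are finite and continuous, and the minimum defining $\mathcal I$ is attained. By concavity of $\Lambda_w$, we have $J(w)>0$ exactly when $M(w)>1$. So $\mathcal I(\delta)>0$ exactly when $\delta<\delta_*$.

Let $\delta'>\delta$ and $H=\pi/\delta'$. For large $\ell$, Corollary \ref{cor:levy} with L\'evy measure $(\ell+2)\nu$ gives
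\[
\P(\Delta_\ell\leq\delta)\leq\P\Bigl(\bigl(\tfrac{\ell+2}\ell\bigr)^{1/\alpha}\Delta_\ell<\delta'\Bigr)\leq\frac{\ell+2}H\,e^{-(\ell+1)\mathcal I(\delta')}\int_\R e^{-J(u+iH)}\,\dd u.
\]
The integral is finite. Letting $\ell\to\infty$ and then $\delta'\downarrow\delta$ proves the upper bound.

For the lower bound, fix $w$ with $\im w>\pi/\delta$. Choose $\kappa\in(0,1)$ such that $w'=\kappa^{1/\alpha}w$ still has $\im w'>\pi/\delta$. By Proposition \ref{prop:converse}, for large $\ell$ the event $V_\ell(w')\leq\kappa\ell$ implies $\Delta_\ell\leq\delta$. Since $\Lambda_{w'}=\kappa\Lambda_w$, Cram\'er's theorem gives
\[
\lim_{\ell\to\infty}\frac1\ell\log\P\bigl(V_\ell(w')\leq\kappa\ell\bigr)=-\sup_{t\geq0}[\Lambda_{w'}(t)-\kappa t]=-\kappa J(w)\geq-J(w).
\]
Let $w$ tend to a minimizer on the line $\im w=\pi/\delta$ to conclude.
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

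After translating the roots we may take $Y=0$. Put $S=(\sum a_j^2)^{1/2}$. Since $\log f(z)=-\sum_{k\geq2}k^{-1}z^k\sum_ja_j^k$ near $0$, we have the following deterministic fact for any sequence of point configurations:
\begin{equation}\label{eq:hermite}
\max_j|a_j|\to0\ \text{ and }\ S\to s\in[0,\infty)\quad\Longrightarrow\quad\mathbf z(A_\ell)\to s\,\mathbf z(\He_\ell).
\end{equation}
The variable $S^2$ is positive stable, with $\E e^{-tS^2}=\exp(-\Gamma(1-\frac\alpha2)t^{\alpha/2})$. De Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT} gives its classical lower tail,
\[
\log\P(S\leq r)\sim-c_\alpha r^{-\gamma}\qquad(r\downarrow0).
\]

Call a point $a_j$ \emph{small} if $|a_j|\leq\eps/\log(1/\eps)$. Let $T^2$ be the sum of the squares of the small points, and let $G$ be the event that all points are small. Then $G$ is independent of $T$, and
\[
\log\P(G)=-\bigl(\eps^{-1}\log(1/\eps)\bigr)^\alpha=o(\eps^{-\gamma}).
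\]
Since $\P(S\leq r)\leq\P(T\leq r)\leq\P(S\leq r)/\P(G)$, we obtain
\begin{equation}\label{eq:T}
\eps^\gamma\log\P(T\leq s\eps)\to-c_\alpha s^{-\gamma}\qquad\text{for every }s>0.
\end{equation}

Fix $\xi\in(0,1)$. For all sufficiently small $\eps$,
\begin{equation}\label{eq:sandwich}
G\cap\{hT\leq(1-\xi)\eps\}\ \subset\ \{\mesh(A_\ell)\leq\eps\}\ \subset\ \{hT\leq(1+\xi)\eps\}.
\end{equation}
The first inclusion follows from \eqref{eq:hermite}, applied along subsequences to the points $a_j/\eps$. For the second, suppose that $hT>(1+\xi)\eps$. Apply \eqref{eq:hermite} to the small points divided by $T$. It shows that the Appell polynomial of the small points has mesh $(1+o(1))hT>\eps$. By Lemma \ref{lem:Riesz}, the remaining factors of $f$ cannot decrease the mesh. Combining \eqref{eq:T} and \eqref{eq:sandwich}, and letting $\xi\downarrow0$, proves \eqref{eq:fixed}.

By \eqref{eq:fixed}, \eqref{eq:T} and \eqref{eq:sandwich}, we have $hT/\eps\to1$ in probability conditionally on $\mesh(A_\ell)\leq\eps$. It therefore suffices to consider a deterministic sequence of configurations with $\eps\to0$, $\mesh(A_\ell)\leq\eps$ and $hT/\eps\to1$. Multiply all points by $h/\eps$. Then $\mesh(A_\ell)\leq h$ and $T\to1$, and the Appell polynomial $p$ of the small points tends to $\He_\ell$.

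Suppose that $\max_j|a_j|$ does not tend to $0$. Along a subsequence there is then a point $a$, not small, with $1/a\to b\in\R$. By Lemma \ref{lem:Riesz},
\[
h\geq\mesh(A_\ell)\geq\mesh\bigl((a^{-1}-D)p\bigr)\longrightarrow\mesh\bigl((b-D)\He_\ell\bigr)>h.
\]
The limit is also valid when $b=0$, since one root then escapes to infinity and the others converge to the roots of $\He_\ell'$. This contradiction shows that $\max_j|a_j|\to0$.

Now \eqref{eq:hermite}, applied to the points $a_j/S$, gives $\mesh(A_\ell)=(1+o(1))hS$. Thus $T\leq S\leq1+o(1)$, and so $S\to1$. A last application of \eqref{eq:hermite} gives $\mathbf z(A_\ell)\to\mathbf z(\He_\ell)$. \qed

\end{document}
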